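# Worst-case recovery rates for identified BEKK coefficient matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much accuracy can be lost when the coefficient matrices of a BEKK-ARCH model are recovered from its vech form. Chen, Lin and Zhu (2025) assume that this padding step is Lipschitz. We assume only that the model is identified among BEKK models with any number of components. With $K$ components and $N$ assets, nuclear-norm padding then satisfies a Hölder bound with exponent $2^{-\min(K,N)^2}$ and a model-dependent constant. An explicit construction shows that the worst exponent over models with at most $K$ components is $2^{-\Theta(\min(K,N)^2)}$ as $\min(K,N)\to\infty$. For Gaussian first-order models, the worst local minimax rate is $T^{-b}$ with $b$ of the same form, when the competing models are identified but may have additional components. If they must have exactly $K$ components, with $K\ge3$ odd and $N>K$, no estimator can guarantee a rate faster than $T^{-2^{-(K+1)/2}}$. A similar lower bound holds for selecting the number of components.

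## 1 Introduction

Multivariate volatility models serve both to forecast covariances and to describe how shocks travel between assets. In the BEKK model of Engle and Kroner (1995), the second task rests on the coefficient matrices $A_1,\dots,A_K$. These matrices affect the returns only through the coefficient matrix $\Phi$ of the vech form. Estimating them therefore requires inverting a quadratic map.

Chen, Lin and Zhu (2025), henceforth CLZ, estimate $\Phi$ by regularized least squares on truncated returns. They then recover the $A_k$ by an optimization step called padding. Their Corollary 1 gives the recovered matrices the rate of the first stage, and their Theorem 4 gives consistent selection of $K$. Both results use their Assumption 3, under which the padding error is at most a constant times the first-stage error. This leaves two questions.

- **(Q1)** What survives if that assumption is replaced by the requirement that the matrices be identified?
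- **(Q2)** If accuracy is lost, can another estimator avoid the loss?

Earlier work related to (Q1) concerns exact representations or general semidefinite systems. Scherrer and Ribarits (2007) and Stelzer (2008) study the relation between the vech and BEKK parametrizations. Taveira Blomenhofer (2023) and Qi and Yu (2026) study uniqueness of sum-of-squares representations. The closest quantitative result is the error bound of Sturm (2000), based on the facial reduction of Borwein and Wolkowicz (1981). Applied directly, it gives the Hölder exponent $2^{-(N^2-K)}$, which deteriorates with the number of assets even for fixed $K$.

For (Q2), Sturm (2000) obtains exponentially small exponents in general semidefinite systems by repeated squaring. Tanigawa (2017) constructs positive semidefinite completion problems that need linearly many facial reduction steps. Neither construction has the linear constraints of a BEKK model. The minimax bound of CLZ concerns the vech coefficients rather than the $A_k$.

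This paper makes three contributions. First, identification alone gives a Hölder exponent of at least $2^{-\min(K,N)^2}$. For fixed $K$, this exponent is bounded below independently of $N$, although the constant depends on the model. Second, the square is necessary: we fit order $n^2$ successive squarings into an identified model with only $O(n)$ components and assets. The resulting local minimax bound applies to every estimator, with Gaussian innovations and identified competitors that may have more components. Third, a smaller example gives lower bounds when $K$ is known. These are $T^{-1/4}$ for three components and four assets, and $T^{-1/8}$ for five components and six assets.

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the Supplementary Material.

We write $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and TV for total variation distance. Positive constants $c,C$ may change between lines. They may depend on the true model, including its dimension, but not on the sample size $T$ or the size of a perturbation.

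## 2 Methodology

### 2.1 BEKK-ARCH model and its Gram form

Consider the $N$-dimensional process
$$
r_t=\Sigma_t^{1/2}\eta_t,\qquad \Sigma_t=\Omega+\sum_{k=1}^K A_kr_{t-1}r_{t-1}^\top A_k^\top, \tag{1}
$$
where the $\eta_t$ are i.i.d. with mean zero and identity covariance. Padding acts on each lag separately, so Theorem 1 below also applies to each lag of a higher-order model.

The *Gram matrix* of (1) is $G=\sum_k\operatorname{vec}(A_k)\operatorname{vec}(A_k)^\top$. For any symmetric $N^2\times N^2$ matrix $G$, define the biquadratic form $f_G$ and the matrix $\Phi(G)$ by
$$
f_G(x,y)=(y\otimes x)^\top G(y\otimes x)=x^\top\operatorname{vech}^{-1}\{\Phi(G)\operatorname{vech}(yy^\top)\}\,x .
$$
For model (1), $f_G=\sum_k(x^\top A_ky)^2$ and $\Phi(G)$ is the vech coefficient matrix. The map $G\mapsto\Phi(G)$ is linear and onto, and $f_G$ and $\Phi(G)$ determine each other. They also determine the trace, because
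$$
\operatorname{tr}G=\sum_{i,j}f_G(e_i,e_j), \tag{2}
$$
where the $e_i$ are the coordinate vectors.

### 2.2 Padding and identification

In this notation, the nuclear-norm padding of CLZ is
$$
\widetilde G\in\arg\min\{\|G\|_*:\ G=G^\top,\ \Phi(G)=\widehat\Phi\}. \tag{3}
$$
Their estimator of $A_k$ is $A_k(\widetilde G)$. Here $A_k(G)=\max(\lambda_k,0)^{1/2}\operatorname{vec}^{-1}(u_k)$, and $(\lambda_k,u_k)$ are the eigenpairs of $G$ in decreasing order.

**Definition 1 (Identification).** A matrix $G\succeq0$ is *identified* if no other $G'\succeq0$ satisfies $\Phi(G')=\Phi(G)$.

We have $\|G\|_*\ge\operatorname{tr}G$, with equality exactly when $G\succeq0$. By (2), a matrix $G\succeq0$ is therefore identified if and only if it is the unique solution of (3) for $\widehat\Phi=\Phi(G)$.

Let $\mathcal I(K,N)$ consist of the nonzero identified Gram matrices for $N$ assets that have rank at most $K$, distinct nonzero eigenvalues, and trace below $1/4$. The eigenvalue condition is Assumption 1 of CLZ, and the trace condition is a normalization that ensures stationarity. For a true matrix $G^*$ of rank $K^*$, put $\Phi^*=\Phi(G^*)$ and use the loss
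$$
\operatorname{err}(\widehat A,G)=\max_{k\le K^*}\min_\pm\|\widehat A_k\pm A_k(G)\|_{\rm F}.
$$
We write $\operatorname{err}(G',G)$ when $\widehat A_k=A_k(G')$.

### 2.3 Stability and rate exponents

The *stability exponent* $\alpha(G^*)$ is the supremum of all $a\ge0$ such that, for some $C$,
$$
\|\widetilde G-G^*\|_{\rm F}\le C\|\widehat\Phi-\Phi^*\|_{\rm F}^{\,a} \tag{4}
$$
whenever $\|\widehat\Phi-\Phi^*\|_{\rm F}\le1$ and $\widetilde G$ solves (3). For nuclear-norm padding, Assumption 3 of CLZ is this inequality with $a=1$.

For $G\succeq0$ with $\operatorname{tr}G\le1/4$, let $\mathbb P_G$ be the stationary law of $(r_0,\dots,r_T)$ under (1) with $\Omega=I$ and Gaussian innovations. These processes have eight finite moments and mix geometrically (Lemma B.6), so they satisfy Assumption 2 of CLZ.

A *local sequence* at $G^*$ is a sequence of identified matrices $G_T$, of any ranks and of trace at most $1/4$, such that $\sqrt T\,\|\Phi(G_T)-\Phi^*\|_{\rm F}\to0$. The *rate exponent* $\beta(G^*)$ is the supremum of all $b$ for which some estimator satisfies
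$$
T^b\operatorname{err}(\widehat A,G_T)\to0\quad\text{in }\mathbb P_{G_T}\text{-probability along every local sequence.}
$$
As usual, local uniformity is imposed because a constant estimator has no error at one parameter value.

## 3 Theoretical Analysis

### 3.1 Error bounds under identification alone

**Theorem 1 (Upper bound for padding).** *Let $G^*$ be identified and have rank $K\ge1$, and put $\kappa=\min(K,N)$. Then (4) holds with*
$$
a=2^{-(\kappa^2-K+1)}.
$$
*If the nonzero eigenvalues of $G^*$ are distinct, the same bound holds for $\operatorname{err}(\widetilde G,G^*)$. Every positive semidefinite $G^*$ of rank one is identified, and for it both bounds hold with $a=1$.*

Theorem 1 is deterministic. At a fixed identified model it converts any first-stage rate, including a rate under heavy tails, into a rate for the padded estimator. The proof first confines the problem to a space of at most $K^2$ dimensions, and only then applies facial reduction.

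### 3.2 Lower bounds for estimating the coefficient matrices

The lower bounds come from models that move much farther than their vech forms do.

**Definition 2 (Flat family).** A *flat family of order $M$* at $G^*\in\mathcal I(K,N)$ consists of identified matrices $G_\rho$, $0<\rho\le\rho_0$, of trace at most $1/4$, such that
$$
\|\Phi(G_\rho)-\Phi^*\|_{\rm F}\le C\rho^M,\qquad \|G_\rho-G^*\|_{\rm F}\ge c\rho,\qquad \operatorname{err}(G_\rho,G^*)\ge c\rho .
$$

**Proposition 1 (Two-point bound).** *If $G^*$ has a flat family of order $M$, then $\alpha(G^*)\le1/M$ and $\beta(G^*)\le1/(2M)$. Moreover, there are $c_0,c>0$ such that, with $\rho_T=c_0T^{-1/(2M)}$ and all large $T$, we have $\mathrm{TV}(\mathbb P_{G^*},\mathbb P_{G_{\rho_T}})\le1/3$ and*
$$
\inf_{\widehat A}\ \max_{G\in\{G^*,\,G_{\rho_T}\}}\mathbb P_G\big\{\operatorname{err}(\widehat A,G)\ge cT^{-1/(2M)}\big\}\ge\frac13 .
$$

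The next theorem is the main construction.

**Theorem 2 (Quadratically many squarings).** *For every $n\ge1$ and $N\ge62n$, some $G^*\in\mathcal I(37n,N)$ has a flat family of order $2^{2n^2+n-1}$. Each $A_k(G^*)$ has at most $12n+1$ nonzero entries per row, whatever $N$ is.*

A $2\times2$ block of coefficients can square a perturbation, but a direct chain of $L$ blocks uses order $L$ components. We arrange the forms that join order $n^2$ blocks as minors, and retain only $O(n)$ sums of these minors. This compression creates additional Gram representations. A further $O(n)$ components tie the sums back to the start of the chain and restore identification.

**Theorem 3 (Worst-case exponents).** *If $\kappa=\min(K,N)\ge62$, then both*
$$
\inf_{G^*\in\mathcal I(K,N)}\alpha(G^*)\qquad\text{and}\qquad 2\inf_{G^*\in\mathcal I(K,N)}\beta(G^*)
$$
*lie between $2^{-\kappa^2}$ and $2^{-2\lfloor\kappa/62\rfloor^2}$. Ordinary least squares followed by (3) achieves every $b<2^{-\kappa^2-1}$ along all local sequences at every $G^*\in\mathcal I(K,N)$.*

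This answers (Q1) and (Q2) up to the constant multiplying $\kappa^2$. Assumption 3 of CLZ can be removed, but the rate in their Corollary 1 cannot then hold locally uniformly for any estimator. The loss occurs in fixed dimension and with Gaussian innovations.

### 3.3 Known component number and model selection

The competitors in Theorem 2 may have many more components than $G^*$. The following example controls their number.

**Theorem 4 (Flat families of prescribed rank).** *Let $L\ge1$ and $N\ge2L+2$. In each of the following cases there is $G^*\in\mathcal I(2L+1,N)$ with a flat family of order $2^L$, and each $A_k(G^*)$ has at most one nonzero entry per row.*

*(i) $G^*$ and all $G_\rho$ have rank $2L+1$.*

*(ii) $G^*$ has rank $2L$, while $G_\rho$ has rank $2L+1$ and smallest nonzero eigenvalue at least $c\rho$.*

**Corollary 1 (Estimation and selection).** *Let $L\ge1$ and $N\ge2L+2$, and put $\gamma_T=T^{-2^{-(L+1)}}$. There is $c>0$ such that the following hold for all large $T$.*

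*(i) There are two identified Gaussian models, each with exactly $2L+1$ components, such that every estimator has loss at least $c\gamma_T$ with probability at least $1/3$ under one of them.*

*(ii) There are two identified Gaussian models, with $2L$ and $2L+1$ components, such that every selector of the component number errs with probability at least $1/3$ under one of them. Every component of both models has squared Frobenius norm at least $c\gamma_T$.*

The signal condition in Theorem 4 of CLZ involves the smallest squared norm multiplied by the smallest ratio of consecutive squared norms. It requires this product to dominate the first-stage error. For $L=2$ in (ii), the product is at least $cT^{-1/4}$, while their first-stage bound is of order $T^{-1/2}\log T$. Nevertheless, four components cannot be reliably distinguished from five.

The effect is also numerically large. Before rescaling, the example with $L=4$ and $\rho=1/2$ gives two nine-component Gram matrices with an entry that differs by $1/2$. Their vech matrices differ in a single entry, by about $1.7\times10^{-9}$.

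## 4 Conclusion and Discussion

Identification makes padding Hölder stable, with worst-case exponent $2^{-\Theta(\min(K,N)^2)}$. The same order governs local minimax estimation in Gaussian models. Lipschitz stability is automatic for one component and, by Theorem 4(ii), can fail for two. These results do not contradict the theorems of CLZ, which are conditional on their Assumption 3. They measure how much that assumption supplies.

Two questions remain open. First, if the competitors must have the same number $K$ of components as the true model, our worst-case bounds for odd $K\ge3$ and $N>K$ leave a gap between the rate exponents $2^{-(K^2-K+2)}$ and $2^{-(K+1)/2}$. Second, a theory in which $N$ grows with $T$ would need control of the constant in Theorem 1. We have not tried to optimize the numerical constants in Theorem 2.

---

# Supplementary Material

Section A fixes notation and Section B states six lemmas. Section C proves the main results, and Section D proves the lemmas.

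## A Notation and an Auxiliary Definition

We identify a matrix $A$ with $\operatorname{vec}(A)$ and with the bilinear form $x^\top Ay$. Coordinates of $x$ are *row variables*, and coordinates of $y$ are *column variables*. The product of a row variable and a column variable is a *cell*. Cells form an orthonormal basis of the bilinear forms. For a symmetric $N^2\times N^2$ matrix $\Delta$, write $\Delta(a,b)=a^\top\Delta b$. Put $\delta(G)=\|\Phi(G)-\Phi^*\|_{\rm F}$.

**Definition A.1.** Given $G\succeq0$, a cell $e$ is *inactive* if $Ge=0$, and *active* otherwise. A pair of cells $\xi\eta,\xi'\eta'$ is *fixed* if $\xi=\xi'$, or $\eta=\eta'$, or one of the four corners $\xi\eta,\xi'\eta',\xi\eta',\xi'\eta$ is inactive.

For biquadratic forms, $f\preceq f'$ means that $f'-f$ is a sum of squares of bilinear forms. Thus, for bilinear $a,b$ and $\lambda>0$,
$$
2ab\preceq\lambda^{-1}a^2+\lambda b^2. \tag{A.1}
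$$
If $G\succeq0$ and $\Pi$ is an orthogonal projector, then $G-\Pi G\Pi=(I-\Pi)G+\Pi G(I-\Pi)$. Factoring $G=G^{1/2}G^{1/2}$ gives
$$
\|G-\Pi G\Pi\|_{\rm F}\le2(\operatorname{tr}G)^{1/2}\langle G,I-\Pi\rangle^{1/2}. \tag{A.2}
$$

## B Primary Lemmas

Lemmas B.1–B.3 are known in substance, and we include proofs for completeness. Lemma B.1 follows from Theorem 1.13 of Briët et al. (2024), and our proof uses an argument of Flanders (1962). Ambrozie et al. (2010) give the sharp bound over algebraically closed fields. Lemma B.2 is the argument of Sturm (2000). Rules like those in Lemma B.3 appear in Qi and Yu (2026).

The sums in Lemma B.4 are borrowed from commutative algebra (Schmitt and Vogel, 1979; De Concini et al., 1982). When the minors reduce to single cells, that lemma is a dual counterpart of the construction of Johnston (2013). Lemma B.6 uses the random-coefficient representation in Pedersen and Wintenberger (2018).

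**Lemma B.1 (Reflexive closure).** *Let $U$ be a $K$-dimensional space of bilinear forms. Let $R$ be the space of bilinear forms that vanish at every common real zero of $U$. Then $\dim R\le K^2$.*

**Lemma B.2 (Facial reduction).** *Let $G^*$ be identified with range $U$. Let $S\supseteq U$ be a subspace with $\dim S-\dim U\le j$, and let $B>0$. There is $C$ such that $\|G-G^*\|_{\rm F}\le C\delta(G)^{2^{-j}}$ for all $G\succeq0$ with range in $S$ and trace at most $B$.*

**Lemma B.3 (Uniqueness rules).** *Let $G,G'\succeq0$ satisfy $f_G=f_{G'}$, and put $\Delta=G'-G$.*

*(a) For any two cells, $\Delta(\xi\eta,\xi'\eta')=-\Delta(\xi\eta',\xi'\eta)$.*

*(b) If $Gb=0$ and $\Delta(b,b)=0$, then $\Delta b=0$.*

*(c) $\Delta$ annihilates the inactive cells of $G$ and vanishes on its fixed pairs.*

**Lemma B.4 (Sums of minors).** *Let $a_1,\dots,a_r$ be linear forms in the row variables and $b_1,\dots,b_r$ linear forms in the column variables. Put*
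$$
[ij]=a_ib_j-a_jb_i,\qquad p_s=\sum_{i<j,\ i+j=s}[ij]\quad(3\le s\le2r-1).
$$
*Then $\sum_{i<j}[ij]^2\preceq C_r\sum_sp_s^2$.*

**Lemma B.5 (Identified competitors).** *Let $G^*\in\mathcal I(K,N_0)$ and $M>1$. Suppose that, for all small $\rho>0$, there is $H_\rho\succeq0$ with $\|H_\rho-G^*\|_{\rm F}\ge c\rho$ and $\delta(H_\rho)\le C\rho^M$. For $N\ge2N_0$, extend the coefficient matrices of $G^*$ by zeros. Then $G^*\in\mathcal I(K,N)$, and it has a flat family of order $M$. The nonzero eigenvalues of $G_\rho$ are those of $H_\rho$ multiplied by $1+\rho^{2M}$.*

**Lemma B.6 (Gaussian models).** *If $G\succeq0$ has trace at most $1/4$, the Gaussian model with $\Omega=I$ has a unique stationary law. The stationary process is geometrically $\beta$-mixing and satisfies $\mathbb E\|r_t\|^8\le C_N$. For two such matrices,*
$$
\mathrm{TV}(\mathbb P_G,\mathbb P_{G'})\le C_N\big(2^{-T}+\sqrt T\,\|\Phi(G)-\Phi(G')\|_{\rm F}\big).
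$$

## C Proofs of Main Results

### Proof of Theorem 1

Let $U$ be the range of $G^*$, let $R$ be as in Lemma B.1, and let $\Pi$ project onto $R$. Then $\dim R\le\kappa^2$. By definition, $R^\perp$ has a basis of rank-one matrices $x_iy_i^\top$ with $f_{G^*}(x_i,y_i)=0$. Hence every $G\succeq0$ satisfies
$$
\langle G,I-\Pi\rangle\le C\sum_if_G(x_i,y_i)\le C\delta(G). \tag{C.1}
$$
For $G$ of bounded trace, (A.2) gives $\|G-\Pi G\Pi\|_{\rm F}\le C\delta(G)^{1/2}$, and so $\delta(\Pi G\Pi)\le C\delta(G)^{1/2}$. Applying Lemma B.2 to $\Pi G\Pi$ with $S=R$ gives
$$
\|G-G^*\|_{\rm F}\le C\delta(G)^a. \tag{C.2}
$$

Suppose next that $G^*=uu^\top$ with $u\ne0$. Then $R=U$. Inequality (C.1) did not use identification, and it shows that $Q=(I-\Pi)G(I-\Pi)$ has norm at most $C\delta(G)$. We can write $G-G^*-Q=ub^\top+bu^\top$, whose biquadratic form is $2ub$. Multiplication by the nonzero polynomial $u$ is injective, so $\|b\|_{\rm F}\le C\delta(G)$. Thus $G^*$ is identified and (C.2) holds with $a=1$.

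Now let $\varepsilon=\|\widehat\Phi-\Phi^*\|_{\rm F}\le1$. Choose a symmetric $E$ with $\Phi(E)=\widehat\Phi-\Phi^*$ and $\|E\|_*\le C\varepsilon$. Split $\widetilde G=\widetilde G_+-\widetilde G_-$ into its positive and negative parts. By optimality and (2),
$$
2\operatorname{tr}\widetilde G_-=\|\widetilde G\|_*-\operatorname{tr}\widetilde G\le\|G^*+E\|_*-\operatorname{tr}(G^*+E)\le2\|E\|_* .
$$
Hence $\|\widetilde G_-\|_{\rm F}\le C\varepsilon$ and $\delta(\widetilde G_+)\le C\varepsilon$, and $\widetilde G_+$ has bounded trace. Applying (C.2) to $\widetilde G_+$ proves (4).

Finally, simple eigenvalues and their eigenvectors, up to sign, are smooth functions of a symmetric matrix. Since $\widetilde G$ is bounded, distinct nonzero eigenvalues give $\operatorname{err}(\widetilde G,G^*)\le C\|\widetilde G-G^*\|_{\rm F}$. ∎

### Proof of Proposition 1

For $\widehat\Phi=\Phi(G_\rho)$, the solution of (3) is $G_\rho$. Thus (4) requires $c\rho\le C\rho^{Ma}$ for small $\rho$, which gives $\alpha(G^*)\le1/M$.

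If $b>1/(2M)$, then $\rho=T^{-b}$ defines a local sequence. By Lemma B.6, its laws approach $\mathbb P_{G^*}$ in total variation. An estimator with loss $o_p(T^{-b})$ along both this sequence and the constant sequence would force $\operatorname{err}(G_\rho,G^*)=o(\rho)$. This contradicts Definition 2, so $\beta(G^*)\le1/(2M)$.

For small $c_0$ and large $T$, Lemma B.6 bounds the total variation distance at $\rho_T$ by $1/3$. An estimate cannot have loss below $\operatorname{err}(G_{\rho_T},G^*)/2$ for both models. The two failure probabilities therefore sum to at least $2/3$. ∎

### Proof of Theorem 2

**Step 1: a chain of blocks.** Take *core* row variables $x_a,\bar x_a$ and *core* column variables $y_a,\bar y_a$ for $1\le a\le3n$. Their products are the core cells. Block $(a,b)$ consists of the four cells
$$
g=x_ay_b,\qquad h=x_a\bar y_b,\qquad z=\bar x_ay_b,\qquad \bar g=\bar x_a\bar y_b,
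$$
which satisfy $g\bar g=zh$. For $i=1,\dots,n$ in turn, list the blocks
$$
(2n+i,2n+i),\ (i,n+1),\ (n+1,i),\ (i,n+2),\ (n+2,i),\ \dots,\ (i,2n),\ (2n,i).
$$
This gives a chain of $L=n(2n+1)$ distinct blocks. Denote the cells of the $\ell$th block by $g_\ell,h_\ell,z_\ell,\bar g_\ell$. The *links* are the forms
$$
g_1-\bar g_1,\qquad z_\ell\ \ (1\le\ell\le L),\qquad u_\ell=g_\ell-h_{\ell-1},\quad \bar u_\ell=\bar g_\ell-h_{\ell-1}\ \ (2\le\ell\le L).
$$

**Step 2: compressing the links.** Apply Lemma B.4 to each of the following six families. Here $1\le i\le n<j\le2n$, and $j=2n$ is omitted in the third and fourth families.

| Link equal to $\pm[ij]$ | $(a_i,b_i)$ | $(a_j,b_j)$ |
|---|---|---|
| $u$ for the move $(i,j)\to(j,i)$ | $(x_i,y_i)$ | $(x_j,\bar y_j)$ |
| $\bar u$ for the same move | $(x_i,\bar y_i)$ | $(\bar x_j,\bar y_j)$ |
| $u$ for the move $(j,i)\to(i,j+1)$ | $(x_i,\bar y_i)$ | $(x_j,y_{j+1})$ |
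| $\bar u$ for the same move | $(\bar x_i,\bar y_i)$ | $(x_j,\bar y_{j+1})$ |
| $z$ of block $(i,j)$ | $(\bar x_i,0)$ | $(0,y_j)$ |
| $z$ of block $(j,i)$ | $(0,y_i)$ | $(\bar x_j,0)$ |

Each of the first four families gives at most $4n-3$ sums. Each of the last two gives $2n-1$ nonzero sums. The table misses only the $5n-1$ links that involve a block $(2n+i,2n+i)$. List those links and all the nonzero sums as $p_1,\dots,p_m$, so that $m\le25n-15$. Put $P=\sum_sp_s^2$. The list has two properties.

- **(P1)** The square of every link is $\preceq CP$.
- **(P2)** Every $p_s$ is a combination of links and of cells in *side blocks*. These are the blocks $(i,i')$ with $i,i'\le n$ and $i\ne i'$, and the blocks $(j,j')$ with $n<j,j'\le2n$.

Property (P1) follows from Lemma B.4. Property (P2) holds because the remaining minors $[ii']$ and $[jj']$ are supported in side blocks. No side block belongs to the chain.

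**Step 3: the model.** From now on, $\xi,\xi'$ range over the $6n$ core row variables, $\eta$ over the core column variables, and $s$ over $1,\dots,m$. Introduce new row variables $v_0,v_1,\dots,v_m$. Introduce new column variables $w_0$ and $w_\xi$, one for each $\xi$. Define
$$
h_0=v_0w_0,\qquad z_0=\sum_\xi\xi w_\xi,\qquad q_\xi=\sum_{s,\eta}\langle p_s,\xi\eta\rangle\,v_s\eta .
$$
Let $U$ be the span of
$$
p_s-v_sw_0,\qquad \xi w_0,\qquad q_\xi-v_0w_\xi,\qquad z_0,\qquad g_1-h_0. \tag{C.3}
$$
Then $\dim U\le m+12n+2\le37n$. There are $6n+m+1\le31n$ row variables and $12n+1$ column variables, so we may work in dimension $N_0=31n$. Let $G^*\succeq0$ have range $U$, distinct nonzero eigenvalues and trace below $1/4$. The column count gives the stated sparsity.

By (P2) and (C.3), the following cells are inactive:

- the cell $h_L$, and all core cells outside the chain and the side blocks;
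- the cells $v_0\eta$ and $v_sw_\xi$, and the cells $\xi w_{\xi'}$ with $\xi\ne\xi'$.

**Step 4: identification along the chain.** Let $G'\succeq0$ satisfy $f_{G'}=f_{G^*}$, and put $\Delta=G'-G^*$.

A pair of cells from two consecutive blocks is fixed. Indeed, for a move $(i,j)\to(j,i)$ or $(j,i)\to(i,j+1)$, one corner lies in the inactive block $(i,i)$. For any other move, one corner lies in a block with exactly one index above $2n$, which is also inactive. A pair consisting of $h_0$ and a core cell is fixed because $v_0\eta$ is inactive.

Define
$$
k_\ell=h_{\ell-1}+g_\ell+\bar g_\ell\quad(1\le\ell\le L),\qquad k_{L+1}=h_L.
$$
Each $k_\ell$ is orthogonal to all links, to all cells in side blocks, and to $g_1-h_0$. It is therefore orthogonal to every form in (C.3), so $G^*k_\ell=0$. By Lemma B.3(a) and (c),
$$
\Delta(k_\ell,k_\ell)=2\Delta(g_\ell,\bar g_\ell)=-2\Delta(z_\ell,h_\ell)=-2\Delta(z_\ell,k_{\ell+1})\qquad(1\le\ell\le L).
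$$
Since $h_L$ is inactive, $\Delta k_{L+1}=0$. Downward induction with Lemma B.3(b) gives $\Delta k_1=0$.

**Step 5: identification of the remaining entries.** A pair consisting of $\xi w_{\xi'}$ and a core cell is fixed, because column $w_{\xi'}$ has only one active cell in a core row. Combining this with $\Delta k_1=0$, and then using Lemma B.3(a), we obtain
$$
\Delta(\xi w_{\xi'},v_0w_0)=0,\qquad \Delta(\xi w_0,v_0w_{\xi'})=0. \tag{C.4}
$$
Next consider
$$
v_s\eta+\sum_{\xi'}\langle p_s,\xi'\eta\rangle\,v_0w_{\xi'}. \tag{C.5}
$$
This form is orthogonal to $U$. All pairs of its cells are fixed, since they share a row or have the inactive corner $v_0\eta$. Hence $\Delta$ annihilates (C.5). By (C.4), it follows that $\Delta(\xi w_0,v_s\eta)=0$, and Lemma B.3(a) gives
$$
\Delta(\xi\eta,v_sw_0)=0. \tag{C.6}
$$
For a core cell $e$, consider
$$
e+\sum_s\langle p_s,e\rangle\,v_sw_0+\langle g_1,e\rangle\,h_0. \tag{C.7}
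$$
This form is also orthogonal to $U$. Every pair of its cells is fixed or is covered by (C.6), so $\Delta$ annihilates (C.7).

Thus, modulo $\ker\Delta$, every cell is a combination of cells in the columns $w_0$ and $w_\xi$. It suffices to show that $\Delta$ vanishes on pairs of these cells. Column $w_\xi$ is active only in rows $\xi$ and $v_0$. A pair that is not fixed must therefore be a diagonal of the rectangle with rows $\xi,v_0$ and columns $w_0,w_\xi$. Both diagonals are covered by (C.4). Hence $\Delta=0$, and $G^*$ is identified.

**Step 6: a distant model with nearly the same vech form.** Put $f=f_{G^*}$. The square of each form in (C.3) is $\preceq Cf$, since that form lies in the range of $G^*$. Because $\sum_\xi\xi q_\xi=\sum_sv_sp_s$, we have the identity
$$
P=\sum_sp_s(p_s-v_sw_0)+\sum_\xi(\xi w_0)(q_\xi-v_0w_\xi)+z_0h_0 .
$$
By (A.1), $2P\preceq P+Cf+\lambda^{-1}z_0^2+\lambda h_0^2$. Therefore
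$$
P\preceq C\lambda^{-1}f+\lambda h_0^2\qquad(0<\lambda\le1). \tag{C.8}
$$
Define $u_1=g_1-h_0\in U$ and $\bar u_1=\bar g_1-h_0=u_1-(g_1-\bar g_1)$. By (P1), there is $C_0\ge1$ such that
$$
\sum_{\ell=1}^L(u_\ell^2+\bar u_\ell^2+z_\ell^2)\preceq C_0(f+P). \tag{C.9}
$$
The relation $g_\ell\bar g_\ell=z_\ell h_\ell$ gives
$$
u_\ell^2+\bar u_\ell^2+2z_\ell h_\ell-h_{\ell-1}^2=(g_\ell+\bar g_\ell-h_{\ell-1})^2 .
$$
Multiplying by $\sigma\in(0,1]$ and using (A.1) yields
$$
\sigma h_{\ell-1}^2\preceq u_\ell^2+\bar u_\ell^2+z_\ell^2+\sigma^2h_\ell^2 .
$$
Apply this for $\ell=1,\dots,L$ with $\sigma,\sigma^2,\sigma^4,\dots$ in place of $\sigma$. By (C.9),
$$
\sigma h_0^2\preceq C_0(f+P)+\sigma^{2^L}h_L^2 .
$$
Substituting (C.8) with $\lambda=\sigma/(2C_0)$ gives $\tfrac12\sigma h_0^2\preceq C\sigma^{-1}f+\sigma^{2^L}h_L^2$, where we may take $C\ge1$. Multiply by $\sigma/C$, and set $\rho=\sigma^2$ and $M=2^{L-1}$. Then
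$$
c\rho\,h_0^2\preceq f+\rho^Mh_L^2 .
$$

Consequently, $f+\rho^Mh_L^2=f_{H_\rho}$ for some matrix $H_\rho\succeq c\rho\,h_0h_0^\top$. This matrix satisfies $\delta(H_\rho)\le C\rho^M$. Also $k_1^\top H_\rho k_1\ge c\rho$, whereas $G^*k_1=0$, so $\|H_\rho-G^*\|_{\rm F}\ge c\rho/3$. Since $L-1=2n^2+n-1$, Lemma B.5 completes the proof. ∎

### Proof of Theorem 3

The upper bounds on both infima follow from Proposition 1 and Theorem 2 with $n=\lfloor\kappa/62\rfloor$. Theorem 1 shows that (4) holds with $a=2^{-\kappa^2}$ at every point of $\mathcal I(K,N)$.

To bound $\beta$ from below, let $\widehat\Phi$ be the slope in the least squares regression of $\operatorname{vech}(r_tr_t^\top)$ on a constant and its first lag. Under $\mathbb P_{G^*}$, the products of regressors and errors are square-integrable martingale differences, by Lemma B.6. The sample second-moment matrix of the regressors converges by ergodicity. Its limit is nonsingular because $r_t$ has a density. Hence $\|\widehat\Phi-\Phi^*\|_{\rm F}=O_p(T^{-1/2})$.

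The total variation bound in Lemma B.6 extends this conclusion to every local sequence. Theorem 1 then gives $\operatorname{err}(\widetilde G,G^*)=O_p(T^{-a/2})$. Applied with input $\Phi(G_T)$, it also gives $\operatorname{err}(G_T,G^*)=o(T^{-a/2})$. By the triangle inequality, every $b<a/2$ is achieved. ∎

### Proof of Theorem 4

Take $N_0=L+1$, with row variables $x_0,\dots,x_L$ and column variables $y_1,\dots,y_{L+1}$. In this proof, set
$$
g_\ell=x_0y_\ell\quad(1\le\ell\le L+1),\qquad \bar g_\ell=x_\ell y_{\ell+1},\quad z_\ell=x_\ell y_\ell\quad(1\le\ell\le L).
$$
Then $g_\ell\bar g_\ell=z_\ell g_{\ell+1}$. For $0\le\rho<1$, define $\omega_1=\rho$ and $\omega_{\ell+1}=1-\sqrt{1-\omega_\ell^2}$, so that $0\le\omega_{\ell+1}\le\omega_\ell^2$. Let $\theta=0$ in case (i) and $\theta=1$ in case (ii). Let $H_\rho$ be the Gram matrix of the sum of squares
$$
\frac{1+\theta-\rho}{2}(g_1-\bar g_1)^2+\frac{1-\theta+\rho}{2}(g_1+\bar g_1)^2+\sum_{\ell=2}^L\{(1-\omega_\ell)g_\ell-\bar g_\ell\}^2+\sum_{\ell=1}^L(z_\ell-\omega_\ell g_{\ell+1})^2. \tag{C.10}
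$$

The terms $2\omega_\ell g_\ell\bar g_\ell$ and $-2\omega_\ell z_\ell g_{\ell+1}$ cancel. For $2\le\ell\le L$, the coefficient of $g_\ell^2$ is $(1-\omega_\ell)^2+\omega_{\ell-1}^2=1$. Therefore
$$
f_{H_\rho}-f_{H_0}=\omega_L^2g_{L+1}^2,\qquad \omega_L^2\le\rho^{2^L},
$$
whereas the $(g_1,\bar g_1)$ entry of $H_\rho-H_0$ equals $\rho$.

The $2L+1$ forms squared in (C.10) are linearly independent, including at $\rho=0$. For small $\rho>0$ all their weights are at least $\rho/2$. Thus $H_\rho$ has rank $2L+1$ and smallest nonzero eigenvalue at least $c\rho$. The rank of $H_0$ is $2L+1-\theta$.

We next show that $H_0$ is identified. Let $\Delta$ be as in Lemma B.3 with $G=H_0$. The only rectangles with four active corners have rows $x_0,x_\ell$ and columns $y_\ell,y_{\ell+1}$, with $\ell<L$. It therefore suffices to prove that $\Delta(g_\ell,\bar g_\ell)=0$ for all $\ell$.

Put $k_\ell=g_\ell+\bar g_\ell$ for $2\le\ell\le L$, and $k_{L+1}=g_{L+1}$. These forms lie in $\ker H_0$, and the last is an inactive cell. Lemma B.3 gives
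$$
\Delta(g_\ell,\bar g_\ell)=-\Delta(z_\ell,k_{\ell+1})\quad(1\le\ell\le L),\qquad \Delta(k_\ell,k_\ell)=2\Delta(g_\ell,\bar g_\ell)\quad(2\le\ell\le L).
$$
Downward induction with Lemma B.3(b) proves the claim.

The matrix $H_0$ is represented by the components $z_\ell$, the components $g_\ell-\bar g_\ell$ for $\ell\ge2$, and either $g_1,\bar g_1$ when $\theta=0$ or $g_1-\bar g_1$ when $\theta=1$. They have disjoint supports and at most one nonzero entry per row. Multiply each variable by a positive constant. This preserves identification, ranks and supports, and it preserves the bounds above up to constants. The squared norms of the components are distinct polynomials in the multipliers. Generic small multipliers therefore give distinct nonzero eigenvalues and trace below $1/4$. Now apply Lemma B.5. ∎

### Proof of Corollary 1

Apply Proposition 1 to the two families in Theorem 4, with $M=2^L$. Part (i) follows directly. In part (ii), the two laws are within total variation distance $1/3$, so the error probabilities of any selector sum to at least $2/3$. The squared norms of the components are the nonzero eigenvalues, which are at least $c\rho_T$. ∎

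## D Proofs of Primary Lemmas

### Proof of Lemma B.1

If $x\perp Uy$, then $(x,y)$ is a common zero of $U$, so $x\perp Ry$. Hence $Ry=Uy$, and likewise $R^\top x=U^\top x$. All these spaces have dimension at most $K$.

Choose $y_0$ so that $W=Ry_0$ has maximal dimension $r$. Take $B_1,\dots,B_r\in R$ such that the $B_iy_0$ form a basis of $W$. We claim that any $B\in R$ with $By_0=0$ has range in $W$. Otherwise $By\notin W$ for some $y$. For small $\varepsilon\ne0$, the vectors $B_i(y_0+\varepsilon y)$ and $B(y_0+\varepsilon y)=\varepsilon By$ are then independent, contrary to maximality.

Let $x_1,\dots,x_r$ be a basis of $W$, and suppose $B\in R$ satisfies $B^\top x_i=0$ for all $i$. The range of $B$ is orthogonal to $W$, so $By_0=0$. By the claim, the range also lies in $W$, and thus $B=0$. The map $B\mapsto(B^\top x_i)_{i\le r}$ therefore embeds $R$ in a space of dimension at most $rK\le K^2$. ∎

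### Proof of Lemma B.2

We use induction on $j$, noting that $\delta(G)$ is bounded on the matrices considered. Work in the space of symmetric matrices with range in $S$, and let $\mathcal N$ be the kernel of $\Phi$ on that space.

Suppose $S=U$. If $E\in\mathcal N$, then $G^*+\varepsilon E\succeq0$ for small $\varepsilon$, and identification forces $E=0$. Thus $\Phi$ is injective on this space and $\|G-G^*\|_{\rm F}\le C\delta(G)$.

Suppose $S\ne U$. By identification, $G^*+\mathcal N$ misses the open cone of matrices that are positive definite on $S$. Separating these two convex sets gives a nonzero $Y\succeq0$, with range in $S$, such that $Y\perp\mathcal N$ and $\langle Y,G^*\rangle=0$. Hence
$$
\langle Y,G\rangle=\langle Y,G-G^*\rangle\le C\delta(G).
$$
The space $S'=S\cap\ker Y$ contains $U$ and is strictly smaller than $S$. Its projector $\Pi$ satisfies $\langle G,I-\Pi\rangle\le C\langle Y,G\rangle$. By (A.2), both $\|G-\Pi G\Pi\|_{\rm F}$ and $\delta(\Pi G\Pi)$ are at most $C\delta(G)^{1/2}$. The induction hypothesis, applied to $\Pi G\Pi$ and $S'$, gives the result. ∎

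### Proof of Lemma B.3

All coefficients of $f_\Delta$ vanish. The coefficients of monomials with a repeated variable show that $\Delta$ vanishes on pairs sharing a row or a column, including equal cells. The other coefficients have the form $2\Delta(\xi\eta,\xi'\eta')+2\Delta(\xi\eta',\xi'\eta)$. This proves (a).

Under the assumptions of (b), $b^\top G'b=0$. Since $G'\succeq0$, we obtain $G'b=0$ and hence $\Delta b=0$. Applying (b) to an inactive cell, and then using (a), proves (c). ∎

### Proof of Lemma B.4

For $\Lambda>1$, put $\mu_{ij}=\Lambda^{(i+j)^2}[ij]$. Two distinct index pairs with the same sum are nested, so
$$
\sum_s\Lambda^{2s^2}p_s^2=\sum_{i<j}\mu_{ij}^2+2\sum_s\ \sum_{\substack{i<j<k<l\\ i+l=j+k=s}}\Lambda^{2s^2}[il][jk].
$$
The Plücker relation states that $[il][jk]=[ik][jl]-[ij][kl]$. Together with $(s-d)^2+(s+d)^2=2s^2+2d^2$, it gives
$$
\Lambda^{2s^2}[il][jk]=\Lambda^{-2(l-k)^2}\mu_{ik}\mu_{jl}-\Lambda^{-2(l-j)^2}\mu_{ij}\mu_{kl}.
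$$
Thus $\sum_s\Lambda^{2s^2}p_s^2=\mu^\top(I+E_\Lambda)\mu$, where $E_\Lambda$ is symmetric and tends to zero as $\Lambda\to\infty$. Fix $\Lambda$, depending only on $r$, so that $I+E_\Lambda\succeq I/2$. Then
$$
\sum_{i<j}[ij]^2\preceq\sum_{i<j}\mu_{ij}^2\preceq2\Lambda^{8r^2}\sum_sp_s^2. \qquad ∎
$$

### Proof of Lemma B.5

After extension by zeros, all new cells are inactive for $G^*$. It therefore remains identified, by Lemma B.3(c).

Put $\tau=\rho^M$, and let $x',y'$ be new copies of the $N_0$ row and column variables. Obtain $G_\rho$ by replacing each component $B(x,y)$ of $H_\rho$ by
$$
B(x,y)+\tau B(x',y').
$$
This multiplies the nonzero eigenvalues by $1+\tau^2$. By (2), $H_\rho$ is bounded, so $\|G_\rho-H_\rho\|_{\rm F}\le C\rho^M$. For small $\rho$ we conclude that $\delta(G_\rho)\le C\rho^M$, $\|G_\rho-G^*\|_{\rm F}\ge c\rho$ and $\operatorname{tr}G_\rho\le1/4$.

To prove identification, apply Lemma B.3 with $G=G_\rho$. Cells that mix a primed and an unprimed variable are inactive. Every pair consisting of a primed cell and an unprimed cell is therefore fixed. If $e'$ is the primed copy of $e$, then $G_\rho(e'-\tau e)=0$, and Lemma B.3(b) gives $\Delta e'=\tau\Delta e$. For unprimed cells $e,e_1$ it follows that
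$$
\tau\Delta(e,e_1)=\Delta(e',e_1)=0,\qquad \Delta(e',e_1')=\tau\Delta(e,e_1')=0.
$$
Hence $\Delta=0$.

It remains to separate the leading coefficient matrices. Let $F_\rho$ be the Gram matrix of $A_1(G_\rho),\dots,A_{K^*}(G_\rho)$, so that $\|F_\rho-G^*\|_{\rm F}\le C\operatorname{err}(G_\rho,G^*)$. Since $G_\rho-F_\rho\succeq0$, identity (2) gives
$$
\|G_\rho-F_\rho\|_{\rm F}\le\operatorname{tr}(G_\rho-G^*)+\operatorname{tr}(G^*-F_\rho)\le C\rho^M+C\operatorname{err}(G_\rho,G^*).
$$
Therefore $c\rho\le C\rho^M+C\operatorname{err}(G_\rho,G^*)$. As $M>1$, the last condition of Definition 2 holds for small $\rho$. ∎

### Proof of Lemma B.6

The model has the same transition law as
$$
r_t=Z_tr_{t-1}+\varepsilon_t,\qquad Z_t=\sum_k\zeta_{tk}A_k,
$$
where the scalars $\zeta_{tk}$ and the vectors $\varepsilon_t$ are independent and standard Gaussian. For fixed $v$, the vector $Z_tv$ is centered Gaussian with $\mathbb E\|Z_tv\|^2\le\|v\|^2/4$. Minkowski's inequality, applied to its squared coordinates, gives
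$$
(\mathbb E\|Z_tv\|^8)^{1/4}\le105^{1/4}\|v\|^2/4\le0.81\|v\|^2 .
$$
The series $\varepsilon_t+\sum_{j\ge1}Z_t\cdots Z_{t-j+1}\varepsilon_{t-j}$ therefore converges in $L^8$ to a stationary solution with $\mathbb E\|r_t\|^8\le C_N$. The same moment bound holds for the chain started at zero.

Run two chains from $v$ and $v'$ with the same noise. Given all noise except $\varepsilon_j$, their values at step $j$ are Gaussian with covariance $I$, and their means differ by $Z_j\cdots Z_1(v-v')$. Their laws at step $j$ are thus within total variation distance $2^{-j}\|v-v'\|$. This proves uniqueness of the stationary law and geometric $\beta$-mixing.

For covariance matrices $\Sigma,\Sigma'\succeq I$ with difference $D$, the two Kullback–Leibler divergences between the centered Gaussian laws sum to
$$
\tfrac12\operatorname{tr}\{\Sigma^{-1}D(\Sigma')^{-1}D\}\le\tfrac12\|D\|_{\rm F}^2 .
$$
At a common lagged return $r$, the two models have $\|D\|_{\rm F}\le C\|\Phi(G)-\Phi(G')\|_{\rm F}\|r\|^2$. Start both chains at zero at time $-T$. By the chain rule and the moment bound, the divergence between their paths up to time $T$ is at most $C_NT\|\Phi(G)-\Phi(G')\|_{\rm F}^2$. For each chain, the law of $(r_0,\dots,r_T)$ is within $C_N2^{-T}$ of its stationary counterpart in total variation. Pinsker's inequality and the triangle inequality give the stated bound. ∎
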